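# Convergence of the Improved Empirical Fisher Method without a Full-Rank Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The improved empirical Fisher (iEF) method approximates Natural Gradient Descent (NGD) using per-sample gradients. For softmax cross-entropy with $N$ samples and $C$ classes, Wu et al. bounded the error probability of every training sample by roughly $2/t$. Their theorem concerns the undamped continuous-time flow, and it assumes that the Gram matrix of the gradients has full rank forever. This paper removes the rank assumption. It is first shown that, with scalar damping and a trainable output layer, convergence at any rank is guaranteed below a loss of $\exp(-\Theta(1+N^{1/6}\log(C-1)))$, and that this order is sharp for $C\ge3$. A *margin-weighted damping* is then proposed, which leaves the full-rank undamped flow unchanged. With it, full rank can be replaced by the existence of a common descent direction for the samples. For smooth models with a trainable output layer, even this is needed only on an explicit ball around the initialisation. The guarantee then holds for the damped, discrete-time iteration and for every sample, with an asymptotic constant arbitrarily close to $(C-1)/C$. That value is optimal for the flow, even at full rank. The results apply to linear models on all separable data, and to deep networks whose width depends on a feature margin but not on $N$ or the target accuracy.

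## 1 Introduction

NGD [2] pre-conditions the gradient with the Fisher matrix, with the aim of making training insensitive to the conditioning of the model. The empirical Fisher matrix is a cheap substitute, but it can distort the update badly [3]. The iEF method of Wu, Yu, Zhang and Woodland [1] corrects this by rescaling each sample, and it comes with a global $O(1/t)$ guarantee whose leading constant does not depend on the model.

That guarantee requires the $N$ per-sample gradients to be linearly independent at all times. This is impossible when there are more samples than parameters, or when a sample is repeated. It is also hard to verify for wide networks. Cross-entropy has no finite minimiser on separable data, so the parameters leave every ball on which the Gram matrix could be compared with its initial value. In addition, the guarantee covers neither damping nor finite step sizes. This paper treats these three restrictions together.

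**Contributions:** The original iEF update is first analysed at arbitrary rank. For models with a trainable output layer, full rank is needed only until the loss crosses an explicit threshold. For $C\ge3$, this threshold is necessarily exponentially small in $N^{1/6}$ (see Sec. 4). A diagonal damping matrix is then introduced which removes this obstacle. The theorem of [1] is extended to flows of any rank in Theorem 5.2. The main result, Theorem 5.3, gives the per-sample $O(1/t)$ rate for the damped iteration with no rank assumption at any time. It lowers the asymptotic constant from $2$ to nearly $(C-1)/C$, and with growing step sizes it gives any polynomial rate in the number of iterations. All proofs of theorems are in Appendices A and B.

## 2 Related Work

**Convergence of NGD and Gauss-Newton Methods:** The closest result is Theorem 5.3 of [1], restated in Sec. 3. No strengthening of it appears to have been published. Its framework comes from Zhang et al. [4], who assume a full-rank, stable Jacobian on a ball that contains the whole trajectory. Similar conditions are used in [5, 6]. Arbel et al. [7] treat strongly convex losses with an invertible initial feature Gram matrix, and Kerekes et al. [8] study the logistic loss with a full-rank Jacobian. Korbit and Zanon [9] build a Gauss-Newton method on the true-versus-rest margin that is also used below, and prove a stationarity guarantee for a simplified variant.

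**Rank Deficiency and Damping:** The pseudo-inverse of the per-sample loss Jacobian is used as an optimiser in [10]. Choosing the damping as a power of the residual, in order to avoid a non-singularity assumption, is an idea from the Levenberg-Marquardt literature [11, 12]. Those results concern convergence to a finite solution under a local error bound.

**Margin Analyses of Gradient Descent:** Two tools are borrowed from first-order theory. The combination of a smoothed margin, Euler's identity and the Cauchy-Schwarz inequality is due to Lyu and Li [13], and is extended to near-homogeneous networks in [14]. Separability of the gradients near initialisation is used in [15, 16]. Growing step sizes are also known to accelerate gradient descent on separable data [13, 17]. The feature specific to iEF is a limiting constant that is independent of the architecture and the data.

## 3 Preliminaries

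**Classification with Softmax Outputs:** A model with parameters $\theta\in\mathbb R^P$ maps the $n$-th of $N$ samples to logits $\mathbf z_n(\theta)\in\mathbb R^C$, which are continuously differentiable in $\theta$. Let $\hat p_n$ be the softmax probability of the label $y_n$. The loss, error probability and margin are
$$l_n=-\log\hat p_n,\qquad q_n=1-\hat p_n,\qquad m_n=\log(\hat p_n/q_n).$$
The accumulated loss is $\mathcal L=\sum_nl_n$. Let $\mathbf r_n$ be the softmax distribution conditioned on the $C-1$ wrong classes, and let $H(\mathbf r_n)$ be its entropy. Write
$$\kappa=\frac C{C-1},\qquad h=\log(C-1),\qquad s_n=\|\nabla_{\mathbf z_n}l_n\|^2.$$
Then $0\le H(\mathbf r_n)\le h$, and
$$\nabla l_n=-q_n\nabla m_n,\qquad \frac1{q_n}=1+e^{m_n},\qquad \kappa q_n^2\le s_n=q_n^2(1+\|\mathbf r_n\|^2)\le2q_n^2. \tag{1}$$
Unmarked gradients are taken in $\theta$, and unmarked norms are Euclidean or operator norms. A solution of a flow is a locally absolutely continuous curve that satisfies it almost everywhere. Statements about $t\to\infty$ refer to solutions defined for all time.

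**The iEF Method:** Let $\mathbf J\in\mathbb R^{N\times P}$ have rows $\nabla l_n^\top$, and let $\mathbf s=(s_n)_n$. The iEF flow with scalar damping $\lambda$ is
$$\dot\theta=-\mathbf J^\top(\mathbf J\mathbf J^\top+\lambda\mathbf I)^{-1}\mathbf s, \tag{2}$$
which is read as $\dot\theta=-\mathbf J^+\mathbf s$ when $\lambda=0$. Define
$$\xi(x)=1+x+e^x,\qquad C_{0,n}=\xi(m_n(0)),\qquad C_0=\min_nC_{0,n}.$$
Theorem 5.3 of [1] states that, if $\lambda=0$ and $\mathbf J\mathbf J^\top$ has full rank for all $t>0$, then
$$q_n(t)<\frac2{t+C_{0,n}+1}. \tag{3}$$
Here and below, such bounds are asserted whenever the denominator is positive.

**Trainable Output Layer:** Several results use the following structural property.

**Assumption 3.1.** The parameters split as $\theta=(w,\phi)$, with $\mathbf z_n(cw,\phi)=c\,\mathbf z_n(w,\phi)$ for all $c>0$ and all $n$.

This holds for any network that ends in an untied, trainable affine layer, whatever precedes that layer. A trainable inverse temperature also suffices. Put $\bar w=(w,0)$. Differentiating in $c$ at $c=1$ gives
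$$\nabla m_n^\top\bar w=\sum_{j\ne y_n}r_n(j)\,(z_{n,y_n}-z_{n,j})=m_n+H(\mathbf r_n). \tag{4}$$

## 4 Rank-Deficiency Issue of Scalar Damping

At full rank and $\lambda=0$, Eqn. (2) gives $\dot l_n=-s_n$ for every sample. At deficient rank these targets may be incompatible, and Eqn. (2) takes a least-squares compromise between them. This section determines how much of Eqn. (3) survives.

### 4.1 Formal Statement

A damping $\lambda(t)$ is called *admissible* if $0\le\lambda\le\max_nq_n^2/(1+\|\theta\|^2)$. At the upper end of this range, the vector field in Eqn. (2) is continuous and has norm at most $\|\mathbf s\|/(2\sqrt\lambda)\le\sqrt{N(1+\|\theta\|^2)}$. Solutions then exist for all time.

**Theorem 4.1.**

(a) *Let Assumption 3.1 hold, and let $\mathcal L(\theta(0))\le e^{-U}$ with $U=4+8hN^{1/6}$. Whatever the rank of $\mathbf J$, every solution of Eqn. (2) with admissible damping satisfies*
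$$\frac{\mathcal L(\theta(t))}N\le\frac3{2t},\qquad \limsup_{t\to\infty}\frac{t\,\mathcal L(\theta(t))}N\le\frac{C-1}C.$$

(b) *There are absolute constants $c>0$ and $N_0$ with the following property. For all $C\ge3$ and $N\ge N_0$, some smooth model satisfying Assumption 3.1 has a point with loss at most $\exp(-chN^{1/6})$, from which no solution of Eqn. (2) with $\lambda(t)\in[0,1]$ ever goes below its initial loss.*

Under full rank, Eqn. (3) brings the loss below $e^{-U}$ by time $4Ne^U+\max_nl_n(0)$. This follows from $C_{0,n}\ge-l_n(0)$ and from $l_n\le2q_n$ for $q_n\le1/2$. The original update therefore needs full rank only on a bounded time interval. Part (b) shows that, without full rank, it can fail even when every sample is classified correctly with high confidence.

### 4.2 Illustration

Two examples show further limits of scalar damping.

**1) The per-sample constant grows with $N$.** Take $C=2$, $N\ge2$, $\lambda=0$ and one parameter $w$, started at $w_0$. Let $m_n=a_nw$, where $a_1=1$ and $a_n=1+\log(N-1)/(3w_0)$ for $n\ge2$. As $w_0\to\infty$, uniformly on $w\in[w_0,w_0+1]$, one has $q_1\sim e^{-w}$ and $q_n/q_1\to(N-1)^{-1/3}$ for $n\ge2$. Hence
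$$\dot w=\frac{2\sum_na_nq_n^3}{\sum_na_n^2q_n^2}\sim\frac{4e^{-w}}{1+(N-1)^{1/3}}.$$
At the time $t$ when $w=w_0+1$, it follows that $tq_1\to\frac14(1-e^{-1})(1+(N-1)^{1/3})>N^{1/3}/7$. Thus Eqn. (3) is false at deficient rank for large $N$.

**2) Fixed damping loses the $1/t$ rate.** Suppose that $\|\nabla\mathbf z_n\|\le1$ and that $\lambda>0$ is constant. With $\mathbf l=(l_n)_n$, Eqn. (1) gives $\|\dot{\mathbf l}\|\le\|\mathbf J\|^2\|\mathbf s\|/\lambda\le4\|\mathbf l\|^4/\lambda$. Therefore $\mathcal L(\theta(t))\ge(\|\mathbf l(0)\|^{-3}+12t/\lambda)^{-1/3}$.

## 5 IEF with Margin-Weighted Damping

These observations suggest a damping that favours the worst samples and that weakens on them as training proceeds.

### 5.1 Update Formulation

Fix $\nu\ge\max\{3,\log N\}$ and put $\tau=(\log N)/\nu\le1$. Define the soft-minimum margin $\mu$, the weights $\pi_n$ and the scale $E$ by
$$\mu=-\frac1\nu\log\Big(\frac1N\sum_ne^{-\nu m_n}\Big),\qquad \pi_n=\frac1Ne^{-\nu(m_n-\mu)},\qquad E=1+e^\mu. \tag{5}$$
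The weights sum to one, and $\mu-\tau\le\min_nm_n\le\mu$. The proposed update direction is
$$\mathbf d_\lambda=-\mathbf J^\top\Big(\mathbf J\mathbf J^\top+\lambda\,\mathrm{diag}\big(q_ns_n/\pi_n\big)\Big)^{-1}\mathbf s,\qquad \mathbf d_0=\lim_{\lambda\downarrow0}\mathbf d_\lambda. \tag{6}$$
Only the damping matrix differs from Eqn. (2), at an extra cost of $O(N)$. At full rank, $\mathbf d_0$ is exactly the direction analysed in [1], for every $\nu$.

### 5.2 Theoretical Connection to the Soft-Minimum Margin

Let $\mathbf D=\mathrm{diag}(\pi_n/(q_ns_n))$. The identity $\mathbf J^\top(\mathbf J\mathbf J^\top+\lambda\mathbf D^{-1})^{-1}=(\mathbf J^\top\mathbf D\mathbf J+\lambda\mathbf I)^{-1}\mathbf J^\top\mathbf D$ and Eqn. (1) give
$$(\mathbf G+\lambda\mathbf I)\mathbf d_\lambda=\sum_n\pi_n\nabla m_n=\nabla\mu,\qquad \mathbf G=\sum_n\frac{\pi_nq_n}{s_n}\nabla m_n\nabla m_n^\top. \tag{7}$$
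Since $\nabla\mu$ lies in the range of $\mathbf G$, the limit $\mathbf d_0=\mathbf G^+\nabla\mu$ exists at any rank, and Eqn. (7) also holds for $\lambda=0$. The update is therefore a pre-conditioned ascent direction for $\mu$, which rules out the behaviour in Theorem 4.1(b).

### 5.3 Convergence Analysis

For $\gamma>0$, a point $\theta$ is called *$\gamma$-separable*, with *witness* $\mathbf a\in\mathbb R^P$, if
$$\gamma\le\nabla m_n(\theta)^\top\mathbf a\le1\quad\text{for all }n. \tag{8}$$
This holds for some $\gamma$ exactly when one direction lowers all per-sample losses to first order. Full rank implies Eqn. (8) with $\gamma=1$, but Eqn. (8) can also hold at rank one.

The discrete-time result uses a growth condition on the derivatives.

**Assumption 5.1.** The logits are twice continuously differentiable. There are $B\ge1$ and $\rho\ge0$ such that $\|\nabla\mathbf z_n\|^2+\|\nabla^2\mathbf z_n\|\le B(1+\|\theta\|)^\rho$ for all $n$ and $\theta$.

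**Convergence of the Undamped Flow at Any Rank**

**Theorem 5.2.** *Let $\theta(t)$ solve $\dot\theta=\mathbf d_0(\theta)$.*

(a) *If $\theta(t)$ is $\gamma$-separable for all $t>0$, then for every $n$,*
$$q_n(t)<\frac{2e^\tau}{\kappa\gamma^2t+C_0+1}.$$

(b) *If Assumption 3.1 holds and $\mu>\tau$ at some time, then without any further condition,*
$$\limsup_{t\to\infty}\ t\max_nq_n(t)\le e^\tau\,\frac{C-1}C.$$

**Remark:** At full rank, $\gamma=1$ and the flow does not depend on $\nu$, so one may let $\tau\to0$. Part (a) then gives Eqn. (3) with the common offset $C_0$ and with $t$ improved to $\kappa t$. In this case the individual offsets can also be kept, since $\frac d{dt}\xi(m_n)=s_n/q_n^2\ge\kappa$ by the calculation in [1].

The value $(C-1)/C$ cannot be lowered. If the logits themselves are the parameters and start at zero, then $\mathbf J$ has full rank and each $\mathbf r_n$ stays uniform. Hence $\xi(m_n)=C_0+\kappa t$ and $tq_n\to(C-1)/C$.

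**Global Convergence of the Damped Iteration**

**Theorem 5.3.** *Let Assumptions 3.1 and 5.1 hold. Choose $\epsilon\in(0,1]$, $\alpha\ge0$ and $\beta>0$ with $\alpha+(\rho+1)\beta<1$. With $E_k=E(\theta_k)$, run*
$$\theta_{k+1}=\theta_k+\eta_k\mathbf d_{\lambda_k}(\theta_k),\qquad \eta_k=\eta E_k^\alpha,\qquad \lambda_k=\epsilon E_k^{1-\beta},$$
*and put $t_k=\sum_{j<k}\eta_j$. Suppose that one of the following holds.*

1. *$\mu(\theta_0)\ge1+\tau$, which is true if every $\hat p_n\ge0.9$. In this case set $R=0$.*
2. *Every point within distance $R=9(3+|\mu(\theta_0)|)/(\gamma\sqrt\epsilon)$ of $\theta_0$ is $\gamma$-separable with a witness of norm at most $1$.*

*Define $\Lambda=\beta^{-3}\big(2+\|\theta_0\|+R+75(h+3)/\sqrt\epsilon\big)$, and let $0<\eta\le\epsilon/(3\nu B\Lambda^\rho)$. Then for all $n$ and $k$,*
$$q_n(\theta_k)<\frac{2e^\tau}{t_k/(2\epsilon\Lambda^2)+C_0+1}. \tag{9}$$
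*Moreover,*
$$\limsup_{k\to\infty}\ t_k\max_nq_n(\theta_k)\le e^\tau\,\frac{C-1}C,\qquad \max_nq_n(\theta_k)=O\big(k^{-1/(1-\alpha)}\big). \tag{10}$$

**Remark:** The choice $\alpha=0$ is a constant step size, with $t_k=\eta k$. Any $\alpha<1$ is allowed if $\beta$ is small enough. The factor $e^\tau$ is set by the user, and $\nu\ge10\log N$ already gives $e^\tau<1.11$. The limiting constant in Eqn. (10) does not depend on $\gamma$, $\epsilon$, $B$, $\rho$ or the rank of $\mathbf J$. The iterates eventually leave the ball in condition 2, and no separability is assumed outside it.

### 5.4 Applications

A matrix $\mathbf V$ is said to *separate* vectors $\mathbf u_n$ with gap $\gamma$ if $\|\mathbf V\|_F\le1/2$ and $(\mathbf V\mathbf u_n)_{y_n}-(\mathbf V\mathbf u_n)_j\ge\gamma$ for all $n$ and all $j\ne y_n$.

**Corollary 5.4.** *Let the inputs satisfy $\|\mathbf x_n\|\le1$. Assumptions 3.1 and 5.1 and condition 2 of Theorem 5.3 hold in both of the following cases.*

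(a) *The model is linear, $\mathbf z_n=\mathbf W\mathbf x_n$, and the inputs are separated with gap $\gamma$. The initialisation is arbitrary, and $B=1$, $\rho=0$.*

(b) *The model is a network of width $\omega$ with $L$ hidden layers, and all layers are trained:*
$$\mathbf u_n^{(0)}=\mathbf x_n,\qquad \mathbf u_n^{(j)}=\omega^{-1/2}\tanh(\mathbf W_j\mathbf u_n^{(j-1)}),\qquad \mathbf z_n=\mathbf W_{L+1}\mathbf u_n^{(L)}.$$
*At initialisation, $\|\mathbf W_j\|\le3\sqrt\omega$ for $2\le j\le L$, $\mathbf W_{L+1}=0$, and the features $\mathbf u_n^{(L)}$ are separated with gap $2\gamma$. The width satisfies*
$$\omega\ge\frac{9^{L+2}(3+h)^2}{\epsilon\gamma^4}.$$

In both cases $N$ may exceed $P$. The Gram matrix is then singular everywhere, so the theorem of [1] does not apply to any trajectory.

## 6 Conclusions and Future Work

The $O(1/t)$ guarantee for iEF does not require linearly independent gradients. With scalar damping and a trainable output layer, it persists on average below a loss threshold whose order has been determined. With margin-weighted damping, it holds for every sample and in discrete time, under a condition that involves only a neighbourhood of the initialisation. Natural next steps are an analysis of mini-batch updates and an empirical comparison of the two damping matrices.

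## A Convergence Analysis for Margin-Weighted Damping

The proofs track $\xi(\mu)$, for which $\xi'(\mu)=E$. The inequalities $\mu-\tau\le\min_nm_n\le\mu$ and $\mu<e^\mu$ give
$$q_n\le e^\tau/E,\qquad \xi(\mu)+1<2E,\qquad \xi(\mu)\ge C_0\text{ at initialisation}. \tag{11}$$
Also, $\xi(\mu)/E\to1$ as $\mu\to\infty$.

### A.1 Margin Increase at Arbitrary Rank

**Lemma A.1.** *Let $\lambda\ge0$ and $Q=\nabla\mu^\top\mathbf d_\lambda$. Then $Q\ge\lambda\|\mathbf d_\lambda\|^2$, and the following hold.*

(a) *If $\theta$ is $\gamma$-separable with witness $\mathbf a$, then $Q\ge\gamma^2/(E/\kappa+\lambda\|\mathbf a\|^2)$.*

(b) *If Assumption 3.1 holds and $x=\mu-\tau>0$, then $Q>0$ and*
$$\frac1{EQ}\le\frac1\kappa\Big(1+\frac{h+2}x\Big)^2+\frac{\lambda\|\theta\|^2}{Ex^2}.$$

*Proof.* By Eqn. (7), $Q=\mathbf d_\lambda^\top(\mathbf G+\lambda\mathbf I)\mathbf d_\lambda\ge\lambda\|\mathbf d_\lambda\|^2$. For any vector $\mathbf a$, write $a_n=\nabla m_n^\top\mathbf a$. The Cauchy-Schwarz inequality for the form $\mathbf G+\lambda\mathbf I$ and Eqn. (1) give
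$$\Big(\sum_n\pi_na_n\Big)^2\le Q\Big(\frac1\kappa\sum_n\pi_n(1+e^{m_n})a_n^2+\lambda\|\mathbf a\|^2\Big). \tag{12}$$
For $0\le c\le\nu$, Jensen's inequality gives
$$\sum_n\pi_ne^{c(m_n-\mu)}=\frac1N\sum_n(N\pi_n)^{1-c/\nu}\le1. \tag{13}$$
Taking $c=1$ shows that $\sum_n\pi_n(1+e^{m_n})\le E$. Part (a) now follows from Eqn. (12).

For (b), take $\mathbf a=\bar w$ and put $S=\mu+h+1\ge1$. By Eqn. (4),
$$0<x\le a_n\le S+(m_n-\mu)\le Se^{(m_n-\mu)/S}.$$
Apply Eqn. (13) with $c=2/S$ and with $c=1+2/S\le3\le\nu$. This gives $\sum_n\pi_n(1+e^{m_n})a_n^2\le S^2E$. Hence $x^2\le Q(S^2E/\kappa+\lambda\|\theta\|^2)$, and the claim follows from $S\le x+h+2$. ∎

### A.2 Proof of Theorem 5.2

Along the flow, $\frac d{dt}\xi(\mu)=EQ\ge0$ almost everywhere. In case (a), Lemma A.1(a) gives $EQ\ge\kappa\gamma^2$. Thus $\xi(\mu)\ge C_0+\kappa\gamma^2t$, and Eqn. (11) gives the bound.

In case (b), $x=\mu-\tau$ is non-decreasing and is positive from some time onwards. From that time, Lemma A.1(b) gives $EQ\ge\kappa(1+(h+2)/x)^{-2}$. This is bounded away from zero, so $x\to\infty$ and the lower bound tends to $\kappa$. Hence $\liminf E/t=\liminf\xi(\mu)/t\ge\kappa$, and Eqn. (11) completes the proof. ∎

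### A.3 Proof of Theorem 5.3

A subscript $k$ denotes evaluation at $\theta_k$ with damping $\lambda_k$. Put $\Gamma_k=2+\|\theta_k\|$. The main task is to show that
$$\Gamma_k\le\Lambda E_k^\beta \tag{14}$$
for all $k$, so that the curvature grows more slowly than $\lambda_k/\eta_k$.

**Analysis of One Step:** Suppose that Eqn. (14) holds at step $k$, and put $M=B\Gamma_k^\rho\ge1$. As a function of the logits, $m_n$ has a gradient of squared norm $1+\|\mathbf r_n\|^2\le2$. Its Hessian is $\mathbf r_n\mathbf r_n^\top-\mathrm{diag}(\mathbf r_n)$ on the wrong classes, which has norm at most $1$. On the unit ball around $\theta_k$, Assumption 5.1 therefore gives $\|\nabla m_n\|^2\le2M$ and $\|\nabla^2m_n\|\le\sqrt2M$. Since
$$\nabla^2\mu=\sum_n\pi_n\nabla^2m_n-\nu\,\mathrm{Cov}_\pi(\nabla m_n),$$
one has $\|\nabla\mu\|\le\sqrt{2M}$ and $\|\nabla^2\mu\|\le3\nu M$ on this ball. Eqn. (14) and the choice of $\eta$ give
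$$\delta_k:=\frac{3\nu M\eta_k}{2\lambda_k}\le\frac12E_k^{\alpha+(\rho+1)\beta-1}\le\frac12. \tag{15}$$
By Eqn. (7), the step has length at most $\eta_k\sqrt{2M}/\lambda_k\le\sqrt{2M}/(3\nu M)\le1$. It stays in the ball and changes $\mu$ by at most $2/(3\nu)\le1$. Taylor's theorem and $\|\mathbf d_{\lambda_k}\|^2\le Q_k/\lambda_k$ now give
$$(1-\delta_k)\eta_kQ_k\le\mu_{k+1}-\mu_k\le1. \tag{16}$$
When $Q_k>0$, it follows that
$$\|\theta_{k+1}-\theta_k\|\le\eta_k\sqrt{Q_k/\lambda_k}\le\frac{2(\mu_{k+1}-\mu_k)}{\sqrt{\lambda_kQ_k}}. \tag{17}$$

**Initial Phase:** Let $K$ be the first index with $\mu_K\ge1+\tau$. Under condition 1, $K=0$. Under condition 2, suppose that $k<K$ and that $\theta_0,\dots,\theta_k$ lie within distance $R$ of $\theta_0$.

For each $j\le k$, Eqn. (14) holds because $\Gamma_j\le\Lambda$. Also $E_j<1+e^2<9$ and $\lambda_j\le E_j$. Lemma A.1(a) gives
$$E_jQ_j\ge\gamma^2/2,\qquad \lambda_jQ_j\ge\epsilon\gamma^2/18.$$
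Summing Eqn. (17) and using $\mu_{k+1}\le3$ yields
$$\|\theta_{k+1}-\theta_0\|\le\frac{2\sqrt{18}}{\gamma\sqrt\epsilon}(\mu_{k+1}-\mu_0)\le R.$$
By induction, the iterates stay in the ball up to and including step $K$. Each step before $K$ raises $\mu$ by at least $\eta\gamma^2/36$, so $K$ is finite. Since $\Lambda\ge R\ge27/(\gamma\sqrt\epsilon)$, every $k<K$ satisfies
$$E_kQ_k\ge\frac1{\epsilon\Lambda^2}. \tag{18}$$
Under either condition, $\Gamma_K\le2+\|\theta_0\|+R$.

**Growth of the Parameters:** Put $x_k=\mu_k-\tau$ and $c=(h+3)/\sqrt\epsilon$, and define
$$I(x)=\int_1^x(1+e^{y+\tau})^{\beta/2}\,y^{-2}\,dy.$$
It is shown by induction that, for all $k\ge K$,
$$x_k\ge1,\qquad \Gamma_k\le x_k^2\big(\Gamma_K+2c\,I(x_k)\big). \tag{19}$$
This is clear for $k=K$. Suppose that it holds at step $k$.

For $1\le y\le x_k$, one has $1+e^{y+\tau}\le2E_ke^{-(x_k-y)}$ and $x_k/y\le1+x_k-y$. As $\beta<1$,
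$$x_k^2I(x_k)\le\sqrt2E_k^{\beta/2}\int_0^\infty(1+y)^2e^{-\beta y/2}\,dy\le\frac{26\sqrt2}{\beta^3}E_k^{\beta/2}.$$
Together with $x_k\le\log E_k\le E_k^{\beta/2}/\beta$, this gives
$$\Gamma_k\le x_k^2\Gamma_K+74c\beta^{-3}E_k^{\beta/2}\le\Lambda E_k^\beta. \tag{20}$$
Thus Eqn. (14) holds at step $k$, and Eqns. (15) to (17) apply. In particular, $\Delta=x_{k+1}-x_k\ge0$.

Lemma A.1(b) gives $(\lambda_kQ_k)^{-1/2}\le cE_k^{\beta/2}+\Gamma_k/x_k$. By Eqn. (17),
$$\Gamma_{k+1}\le(1+2\Delta/x_k)\,\Gamma_k+2cE_k^{\beta/2}\Delta.$$
Since $1+2\Delta/x_k\le(x_{k+1}/x_k)^2$,
$$\frac{\Gamma_{k+1}}{x_{k+1}^2}\le\frac{\Gamma_k}{x_k^2}+\frac{2cE_k^{\beta/2}\Delta}{x_{k+1}^2}\le\frac{\Gamma_k}{x_k^2}+2c\big(I(x_{k+1})-I(x_k)\big).$$
This proves Eqn. (19) at step $k+1$.

**Convergence Rates:** For $k\ge K$, put $Z_k=\Gamma_k/(x_kE_k^{\beta/2})$. Eqn. (20) and Lemma A.1(b) give
$$Z_k\le\frac{x_k\Gamma_K}{E_k^{\beta/2}}+\frac{74c}{\beta^3x_k}\le\Lambda-c,\qquad \frac1{E_kQ_k}\le\frac1\kappa\Big(1+\frac{h+2}{x_k}\Big)^2+\epsilon Z_k^2. \tag{21}$$
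The last expression is at most $\epsilon c^2+\epsilon(\Lambda-c)^2\le\epsilon\Lambda^2$. Hence Eqn. (18) holds for every $k\ge0$. Convexity of $\xi$ and Eqn. (16) give
$$\xi(\mu_{k+1})-\xi(\mu_k)\ge(1-\delta_k)\eta_kE_kQ_k\ge\frac{\eta_k}{2\epsilon\Lambda^2}. \tag{22}$$
Summing and applying Eqn. (11) proves Eqn. (9).

Since $t_k\ge\eta k$, it follows that $\mu_k\to\infty$. Then $\delta_k\to0$ by Eqn. (15), while Eqn. (21) gives $Z_k\to0$ and $\liminf E_kQ_k\ge\kappa$. Summing the first inequality of Eqn. (22) now yields $\liminf\xi(\mu_k)/t_k\ge\kappa$. With Eqn. (11), this is the first claim of Eqn. (10).

Finally, convexity of the exponential and Eqns. (16) and (18) give, for $k\ge K$,
$$e^{(1-\alpha)\mu_{k+1}}-e^{(1-\alpha)\mu_k}\ge\frac{(1-\alpha)\eta}{2\epsilon\Lambda^2}\Big(\frac{e^{\mu_k}}{E_k}\Big)^{1-\alpha}\ge\frac{(1-\alpha)\eta}{4\epsilon\Lambda^2}.$$
Thus $1/E_k=O(k^{-1/(1-\alpha)})$, which gives the second claim. ∎

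### A.4 Proof of Corollary 5.4

Both models are linear in their last weight matrix, so Assumption 3.1 holds. Assumption 5.1 is immediate in (a). In (b), the first two derivatives of the logits are finite sums of products of weights and bounded functions, so they grow at most polynomially.

Let the witness equal $\mathbf V$ in the last layer and zero elsewhere. If $\mathbf u_n$ is the current input to the last layer, then
$$\nabla m_n^\top\mathbf a=\sum_{j\ne y_n}r_n(j)\big[(\mathbf V\mathbf u_n)_{y_n}-(\mathbf V\mathbf u_n)_j\big].$$
Each bracket is a linear function of $\mathbf u_n$ of norm at most $1$, and $\|\mathbf u_n\|\le1$. This gives the upper bound in Eqn. (8) and proves (a).

In (b), $\mu(\theta_0)=-h$, so the width condition reads $\sqrt\omega\ge3^LR/\gamma$. Within distance $R$ of $\theta_0$, let $\Delta_j$ be the distance of $\mathbf u_n^{(j)}$ from its initial value. Since $\tanh$ is $1$-Lipschitz, $\Delta_0=0$ and $\Delta_j\le R/\sqrt\omega+3\Delta_{j-1}$. Hence $\Delta_L\le3^LR/\sqrt\omega\le\gamma$, and every bracket remains at least $\gamma$. ∎

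## B Convergence Analysis for Scalar Damping

Put $v_n=q_n(m_n+H(\mathbf r_n))$. Under Assumption 3.1, Eqns. (1) and (4) give $\mathbf J\bar w=-\mathbf v$.

### B.1 Proof of Theorem 4.1(a)

Let $\psi(x)=\frac{x^2}2\log\frac1x+\frac{x^2}4$, which is increasing and convex on $[0,1/e]$ with $\psi(0)=0$. Define
$$\Psi=\sum_n\psi(l_n),\qquad g_n=\psi'(l_n)=l_n\log\frac1{l_n},\qquad A=\sum_nl_n^2g_n,$$
and put $b=\max_nl_n$ and $u=\log(1/b)$. Suppose for now that $u\ge U-1\ge3$.

**Decrease of $\Psi$:** Let $\mathbf e=\mathbf s+\mathbf J\dot\theta$. The singular value decomposition of $\mathbf J$ gives $\|\mathbf e\|\le\|\mathbf s\|$ and $\|\mathbf J^\top\mathbf e\|\le\frac12\sqrt\lambda\|\mathbf s\|$, including when $\lambda=0$. By admissibility,
$$|\mathbf v^\top\mathbf e|=|\bar w^\top\mathbf J^\top\mathbf e|\le\tfrac b2\|\mathbf s\|.$$
The elementary bounds $l_n-l_n^2/2\le q_n\le l_n$ and $\log(1/l_n)-l_n\le m_n\le\log(1/l_n)$ give $0\le g_n-q_nm_n\le l_ng_n$. Hence $|g_n-v_n|\le l_ng_n+hl_n$.

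Next, $b^3\le\sum_nl_n^3\le A/u$ and $g_n\le bu$. Therefore
$$\|\mathbf s\|^2\le\frac{4bA}u,\qquad \sum_nl_n^2g_n^2\le buA,\qquad b^2\le\frac A{bu}.$$
Hölder's inequality also gives
$$\sum_nl_n^2\le N^{1/3}\Big(\sum_nl_n^3\Big)^{2/3}\le\frac{N^{1/3}A}{bu}.$$
Combining these bounds,
$$|\mathbf g^\top\mathbf e|\le\big(\|\mathbf g-\mathbf v\|+\tfrac b2\big)\|\mathbf s\|\le\Big(2b+\frac{1+2hN^{1/6}}u\Big)A.$$
Also $\mathbf g^\top\mathbf s\ge\kappa(1-b)A\ge(\kappa-2b)A$. Since $\dot\Psi=\mathbf g^\top(\mathbf e-\mathbf s)$,
$$\dot\Psi\le-(\kappa-\delta)A,\qquad \delta=4b+\frac U{4u}. \tag{23}$$

**Invariance of the Threshold:** While $u\ge U-1$, one has $\delta<1$, so $\Psi$ does not increase. Superadditivity of $\psi$ then gives
$$\psi(b)\le\Psi(t)\le\Psi(0)\le\psi(\mathcal L(\theta(0)))\le\psi(e^{-U}).$$
By continuity, $u\ge U$ at all times. In particular, $\delta\le4e^{-4}+1/4<1/3$.

**Convergence Rate:** Define $\bar l\in(0,1/e]$ by $N\psi(\bar l)=\Psi$. Convexity gives $\mathcal L/N\le\bar l$. Regarded as a function of $\psi(x)$, the quantity $x^2\psi'(x)$ has derivative $x(3-1/\log(1/x))$. This derivative increases on $(0,1/e]$, so Jensen's inequality gives $A\ge N\bar l^2\psi'(\bar l)$. Eqn. (23) then implies
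$$\frac d{dt}\frac1{\bar l}\ge\kappa-\delta\ge\frac23.$$
This proves the first bound. It also shows that $b\to0$ and hence $\delta\to0$, which proves the second. ∎

### B.2 Proof of Theorem 4.1(b)

The model has an inverse temperature $w$ and a periodic parameter $\phi$. It is built so that $\dot w<0$ whenever $w=1$.

**Wrong-Class Distributions:** For $x\in[-1,1]$, let $\mathbf r(x)$ be a mixture of a point mass and the uniform distribution on $C-1$ classes. The weight of the uniform part is smooth and non-decreasing in $x$. It equals $1$ for $x\ge1/2$. For $x\le-1/2$ it is a positive constant, small enough that $H(\mathbf r(x))\le h/10$ and $\|\mathbf r(x)\|^2\ge9/10$. Then $H(\mathbf r(x))$ is non-decreasing in $x$, and $\|\mathbf r(x)\|^2$ is non-increasing.

For $j=0,1,2,3$, put $c_j=\cos(\phi+j\pi/2)$. These numbers form two opposite pairs, one of which has modulus at least $1/\sqrt2$. Since $C\ge3$, for every $\phi$,
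$$X:=\sum_jc_jH(\mathbf r(c_j))\ge\frac h2,\qquad Y:=-\sum_jc_j\|\mathbf r(c_j)\|^2\ge\frac14.$$

**Training Samples:** Put $K=\lfloor N/4\rfloor-1$ and $\zeta=\exp(-hK^{1/6}/5000)$. For a small $\sigma>0$, positive probability vectors $\mathbf p_n(\phi)$ are specified through $l_n$ and $\mathbf r_n$ as follows.

- For each $j$, one sample has $\mathbf r_n=\mathbf r(-c_j)$ and $l_n=-\log(1-\zeta)+\sigma\sin(\phi+j\pi/2)$.
- For each $j$, $K$ samples have $\mathbf r_n=\mathbf r(c_j)$ and $l_n=-\log(1-\zeta K^{-1/3})+\sigma K^{-1/2}\sin(\phi+j\pi/2)$.
- The remaining samples, at most three, have uniform $\mathbf r_n$ and $q_n=\zeta K^{-1/3}$.

The sines cancel in the sum, so $\sum_nl_n$ is a constant $\mathcal L_0$. For large $N$ and an absolute constant $c>0$, one has $\mathcal L_0\le2N\zeta\le\exp(-chN^{1/6})$.

Write $d\mathbf l/d\phi=\sigma\mathbf f$. The vector $\mathbf f$ does not depend on $\sigma$, and $\|\mathbf f\|^2=4$. At $\sigma=0$, summing over the groups gives
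$$\mathbf v^\top\mathbf f=\zeta X(K^{1/6}-1),\qquad \mathbf s^\top\mathbf f=\zeta^2Y(1-K^{-1/6}).$$
For $K\ge64$, their product is at least $\zeta^3hK^{1/6}/32$. On the other hand, $\sum_nq_n^3\le9\zeta^3$, so
$$\|\mathbf f\|^2\,\mathbf v^\top\mathbf s\le8\sum_nq_n^3\Big(\log\frac1{q_n}+h\Big)\le72\zeta^3\Big(\frac{hK^{1/6}}{5000}+\frac{\log K}3+h\Big).$$
Note that $72/5000<1/32$ and $h\ge\log2$. Hence, for all $N$ above an absolute constant,
$$(\mathbf v^\top\mathbf f)(\mathbf s^\top\mathbf f)>\|\mathbf f\|^2\,\mathbf v^\top\mathbf s\quad\text{for every }\phi. \tag{24}$$
By continuity and periodicity, Eqn. (24) persists with a uniform gap for some $\sigma>0$, which is now fixed. It also implies that $\mathbf v$ and $\mathbf f$ are linearly independent, since parallel vectors would give equality.

**Failure of the Flow:** For a constant $\Omega>0$, define $\mathbf z_n(w,\phi)=w\log\mathbf p_n(\Omega\phi)$, with the logarithm taken entrywise. This model is smooth and satisfies Assumption 3.1. At $w=1$, the two columns of $\mathbf J$ are $-\mathbf v$ and $\sigma\Omega\mathbf f$. Solving $(\mathbf J^\top\mathbf J+\lambda\mathbf I)\dot\theta=-\mathbf J^\top\mathbf s$ gives
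$$\dot w=\frac{\lambda\,\mathbf v^\top\mathbf s-\sigma^2\Omega^2\big[(\mathbf v^\top\mathbf f)(\mathbf s^\top\mathbf f)-\|\mathbf f\|^2\,\mathbf v^\top\mathbf s\big]}{\det(\mathbf J^\top\mathbf J+\lambda\mathbf I)}.$$
For large $\Omega$, this is negative for all $\phi$ and all $\lambda\in[0,1]$. By compactness, $\dot w<0$ on a strip around $w=1$. Every solution started at $w=1$ therefore has $w(t)\le1$ throughout.

The label has the largest entry of each $\mathbf p_n$, so every $l_n$ is decreasing in $w$. Hence $\mathcal L(\theta(t))\ge\mathcal L_0=\mathcal L(\theta(0))$. ∎

## C Limitations

**Scope of the Guarantees:** As in the analysis of [1], all results are full-batch. The per-sample bounds at deficient rank use the damping matrix in Eqn. (6), and Sec. 4 shows that they fail for scalar damping. Assumption 3.1 need not hold when the output layer is frozen, although Theorem 5.2(a) does not require it. Assumption 5.1 excludes ReLU activations. Existence of the undamped flow is not claimed, whereas the iteration in Theorem 5.3 is always defined.

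**Constants:** Only the limiting constant in Theorem 5.3 is independent of the model. The finite-time bound and the permitted step size depend on $\Lambda$. The numerical constants have not been optimised, and Theorem 4.1 is sharp only up to an absolute factor in the exponent. No experiments are reported.
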